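# Robust linear discriminant analysis without collinearity: influence and worst-case classification efficiencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fisher's discriminant rule becomes robust when robust estimators of location and scatter are plugged into it. Croux, Filzmoser and Joossens obtained the second order influence function of its error rate for collinear group centers, and a closed formula for its classification efficiency for two groups. We obtain both for any number of normal groups with a common covariance matrix, without collinearity. We only exclude ties of three groups along a face of the optimal decision boundary, and we allow any number of discriminant functions that is at least the dimension spanned by the centers.

Our main result is a lower bound on the classification efficiency that is uniform in the centers, the prior probabilities and the number of groups. For S-estimators, and for all affine equivariant, asymptotically normal estimators whose variances satisfy one inequality, the bound is the exact worst-case efficiency. It equals $\min\{1/\tau,\ p/(\tau+(p-1)\sigma)\}$, where $p$ is the dimension, and $\tau$ and $\sigma$ are the asymptotic variances, at the standard normal, of a location component and of an off-diagonal scatter element.

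*Keywords:* Classification efficiency, Error rate, Fisher rule, Influence function, Power diagram, Reduced rank, S-estimator.

## 1 Introduction

A discriminant rule uses a labelled training sample to assign new observations to one of $g\ge2$ groups. Let the groups have centers $\mu_1,\dots,\mu_g\in\mathbb R^p$, prior probabilities $\pi_1,\dots,\pi_g$ and a common covariance matrix $\Sigma$. Put $\bar\mu=\sum_j\pi_j\mu_j$ and
$$\mathcal B=\sum_{j=1}^g\pi_j(\mu_j-\bar\mu)(\mu_j-\bar\mu)^t .$$
The method of Fisher (1938) and Rao (1948) projects the data on $s$ leading eigenvectors of $\Sigma^{-1}\mathcal B$. It then selects the nearest projected center, with a correction for the priors. The rank $r$ of $\mathcal B$ is the dimension of the affine span of the centers. For normal groups the rule minimises the probability of misclassification whenever
$$r\le s\le s_{\max}:=\min(g-1,p). \tag{1.1}$$

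In practice the parameters are estimated. Robust estimators have been used for this purpose by Hawkins and McLachlan (1997), He and Fung (2000) and Croux and Dehon (2001), among others. One then wants to know how much an outlier can change the error rate, and how much is lost when there are no outliers.

Croux, Filzmoser and Joossens (manuscript; see also 2008), cited below as CFJ, studied both questions. Their Proposition 2 gives the second order influence function of the error rate for $r=s=1$, that is, for collinear centers. Their Proposition 4 gives the classification efficiency, in the sense of Efron (1975), for $g=2$. They left the non-collinear case as an open problem.

Several other results are close to ours. O'Neill (1980) studied the limit law of the error rate of an estimated optimal rule, and Schervish (1981) expanded expected error rates for several normal populations. Setoudehtazangi and McLachlan (2026a, Theorem 4.2) expressed the Hessian of the error rate of a smoothly parametrised multiclass rule as a sum of integrals over the faces of the optimal boundary, assuming that the faces meet transversally. In (2026b) they specialised it to normal models. This theory evaluates the loss at a given model. It does not say how low the efficiency of a robust rule can fall as the model varies. Nor does it directly cover $r<s<s_{\max}$, where Fisher's rule is not a differentiable function of the estimates.

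This paper makes two contributions. The first is to give the second order influence function and the asymptotic loss for every $s$ in (1.1), under the model **(G)** of Section 2, which allows non-collinear centers. For $s=r$ and $s=s_{\max}$ these formulas are explicit evaluations of the quadratic expansion just mentioned. For intermediate $s$, a sum of Wishart eigenvalues enters, and the influence function no longer determines the loss. Such sums were found for overparametrised reduced-rank regression by Fukumizu (1999).

The second and main contribution is to find the worst-case efficiency over all these models. It is determined exactly for estimators satisfying inequality (4.4) below, and we prove that S-estimators always do. For such estimators, no arrangement of any number of groups is less favourable than the worst two-group arrangements. This cannot be seen by bounding the faces one at a time. It rests on an identity that links all faces through their junctions.

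Section 2 treats the error rate and the geometry of the optimal boundary. Influence functions are derived in Section 3 and efficiencies in Section 4. Section 5 contains examples and Section 6 concludes. The proofs are in the Appendix.

## 2 Error Rate

Let $H$ be the distribution of a training observation $(X,Y)$, with $Y\in\{1,\dots,g\}$. Let $T$ and $C$ be affine equivariant location and scatter functionals, consistent at normal distributions. Write $T_j$ and $C_j$ for their values at the law of $X$ given $Y=j$, and put
$$\hat\pi_j=P_H(Y=j),\quad \bar T=\sum_j\hat\pi_jT_j,\quad W=\sum_j\hat\pi_jC_j,\quad B=\sum_j\hat\pi_j(T_j-\bar T)(T_j-\bar T)^t .$$
The columns of $V$ are eigenvectors of $W^{-1}B$ for its $s$ largest eigenvalues, with $V^tWV=I_s$. Fisher's rule assigns $z$ to the group minimising
$$|V^t(z-T_j)|^2-2\log\hat\pi_j . \tag{2.1}$$
Here $|\cdot|$ is the Euclidean norm, or the Frobenius norm of a matrix. Ties between eigenvalues or scores are resolved in any fixed measurable way.

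The error rate $\mathrm{ER}(H)$ is the probability that this rule misclassifies an observation from the model distribution $H_m$. Let $f_j$ be $\pi_j$ times the density of group $j$ under $H_m$, and let $f=\max_jf_j$. We assume:

**(G)** Group $j$ has distribution $H_j=N(\mu_j,\Sigma)$, with $\Sigma$ non-singular, distinct centers and all $\pi_j>0$. For distinct $j,k,l$, the polyhedron $\{f_j=f_k=f_l=f\}$ is empty or has dimension at most $p-2$.

The last requirement is automatic if the priors are equal, or if no three centers lie on a line. In general it can fail only if three of the points $(\mu_j,\ \mu_j^t\Sigma^{-1}\mu_j-2\log\pi_j)$ lie on a line in $\mathbb R^{p+1}$. It is implicit in the proof of CFJ, where the set of groups with a non-empty region is held fixed under differentiation. Transversality is not needed; for instance, the four vertices of a square are allowed.

The optimal error rate is denoted by $\mathrm{ER}_{\rm opt}$. The rule (2.1) is affine equivariant for every $s$, so from now on we use coordinates in which
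$$\Sigma=I_p,\qquad\bar\mu=0 .$$
For $j\ne k$ define
$$\Delta_{jk}=|\mu_k-\mu_j|,\quad u_{jk}=\frac{\mu_k-\mu_j}{\Delta_{jk}},\quad\theta_{jk}=\log\frac{\pi_k}{\pi_j},\quad a_{jk}=\frac{\Delta_{jk}}2-\frac{\theta_{jk}}{\Delta_{jk}} .$$
The hyperplane $\Pi_{jk}=\{f_j=f_k\}$ is orthogonal to $u_{jk}$ and passes through $z_{jk}=\mu_j+a_{jk}u_{jk}$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. On $\Pi_{jk}$,
$$f_j(z)=\pi_j\phi(a_{jk})\,(2\pi)^{-(p-1)/2}\exp(-|z-z_{jk}|^2/2). \tag{2.2}$$

The optimal boundary between groups $j$ and $k$ is the polyhedron $F_{jk}=\{f_j=f_k=f\}$. Let $\nu_{jk}$ be the measure on $F_{jk}$ with density $f/\Delta_{jk}$ with respect to $(p-1)$-dimensional Lebesgue measure. In dimension zero, Lebesgue measure means counting measure. Put
$$m_{jk}=\nu_{jk}(F_{jk}),\qquad w_{jk}=\int|z-z_{jk}|^2\,d\nu_{jk}(z).$$
By (2.2) these are, up to a factor, a normal probability and a truncated normal second moment. Closed forms for $r=1$ and for $g=3$ are given in Section 5.

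The optimal rule maximises $\ell_j(z)=\log\pi_j+\mu_j^tz-|\mu_j|^2/2$. For a vector $v=(v_1,\dots,v_g)$ of affine functions, let $\mathcal E(v)$ be the error rate of the rule maximising $\ell_j+v_j$, minus $\mathrm{ER}_{\rm opt}$. Let $|v|$ be the norm of the coefficients of $v$.

**Proposition 1** *Under* **(G)**, *as $v\to0$,*
$$\mathcal E(v)=\tfrac12\mathcal I(v)+o(|v|^2),\qquad\text{where}\quad\mathcal I(v)=\sum_{j<k}\int(v_k-v_j)^2\,d\nu_{jk}. \tag{2.3}$$

Under transversality this is a case of the theorem of Setoudehtazangi and McLachlan (2026a). We include a short proof under **(G)**.

The next result is the key to the worst-case analysis. A *junction* is a $(p-2)$-dimensional face of some $(p-1)$-dimensional $F_{jk}$. For a junction $J$, let $K_J$ be the convex hull of those $\mu_l$ for which $f_l=f$ on $J$.

**Proposition 2** *Under* **(G)**, *every $K_J$ is a plane polygon, and*
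$$\sum_{j<k}\Delta_{jk}^2w_{jk}=(p-1)\sum_{j<k}\Delta_{jk}^2m_{jk}-2\sum_J\operatorname{area}(K_J)\int_Jf, \tag{2.4}$$
*where the integrals are with respect to $(p-2)$-dimensional Lebesgue measure. In particular,*
$$\sum_{j<k}\Delta_{jk}^2w_{jk}\le(p-1)\sum_{j<k}\Delta_{jk}^2m_{jk}. \tag{2.5}$$

Inequality (2.5) does not hold term by term. Already for three groups, $w_{jk}/m_{jk}$ can be arbitrarily large; see Section 5.

## 3 Influence Functions

Let $H_\varepsilon$ be the mixture giving weight $1-\varepsilon$ to $H_m$ and weight $\varepsilon$ to the point $(x,y)$. We define the first and second order influence functions of the error rate by
$$\mathrm{ER}(H_\varepsilon)=\mathrm{ER}(H_m)+\varepsilon\,\mathrm{IF}+\tfrac12\varepsilon^2\,\mathrm{IF2}+o(\varepsilon^2),\qquad\varepsilon\downarrow0 .$$
They agree with the derivatives used by CFJ whenever those exist.

Let $Q$ be the orthogonal projector on the orthogonal complement of the span of the centers. Let $\mathcal B^+$ be the Moore–Penrose inverse of $\mathcal B$, and $\delta_{yj}$ the Kronecker symbol.

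**Proposition 3** *Assume* **(G)** *and* (1.1), *and suppose that $t=\mathrm{IF}(x;T,H_y)$ and $U=\mathrm{IF}(x;C,H_y)$ exist. Then the first order influence function of the error rate vanishes, and $\mathrm{IF2}((x,y);\mathrm{ER},H_m)$ equals*
$$\sum_{j<k}\int\Big\{\frac{\delta_{yk}-\delta_{yj}}{\pi_y}+t_k^t(z-\mu_k)-t_j^t(z-\mu_j)-(\mu_k-\mu_j)^tU\Big(z-\frac{\mu_j+\mu_k}2\Big)\Big\}^2d\nu_{jk}(z), \tag{3.1}$$
*where*
$$t_j=\begin{cases}\dfrac{\delta_{yj}}{\pi_y}(I_p-Q)t+(1+\mu_j^t\mathcal B^+\mu_y)\,Qt,&s=r,\\[2ex]\dfrac{\delta_{yj}}{\pi_y}\,t,&s>r.\end{cases} \tag{3.2}$$

For $r=s=1$ the non-empty $F_{jk}$ are whole hyperplanes, and integration in (3.1) returns Proposition 2 of CFJ.

The measures $\nu_{jk}$ have finite second moments. Hence IF2 is bounded as soon as $T$ and $C$ have bounded influence functions, for every model and every $s$ covered by the proposition.

For the classical estimators and $p\ge2$, IF2 is always unbounded. Indeed, choose a pair with $m_{jk}>0$ and a vector $a$ that is neither parallel nor orthogonal to $u_{jk}$. At $x=\mu_y+\zeta a$ we have $t=\zeta a$ and $U=\zeta^2aa^t-I_p$, so (3.1) grows like $\zeta^4$.

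## 4 Asymptotic Relative Classification Efficiencies

Let $\mathrm{ER}_n$ be the error rate of the rule computed from a random sample of size $n$ from $H_m$. We require:

**(E)** The estimators $(T^{(n)},C^{(n)})$ are affine equivariant. For samples of size $n$ from $N(0,I_p)$, the sequence $\sqrt n\,(T^{(n)},C^{(n)}-I_p)$ has a centered normal limit law.

Write $\tau$ for the asymptotic variance of a component of $T^{(n)}$, $\sigma$ for that of an off-diagonal element of $C^{(n)}$, and $2\kappa$ for that of a diagonal element. If $p=1$, put $\sigma=\tau$. The sample mean and covariance have $\tau=\sigma=\kappa=1$.

In general $\tau,\sigma,\kappa\ge1$. Indeed, equivariance makes the estimators regular, and by the convolution theorem their limit law is that of the maximum likelihood estimator plus independent noise (van der Vaart 1998, Theorem 8.8).

The *asymptotic loss*, A-Loss, is the mean of the limit law of $n(\mathrm{ER}_n-\mathrm{ER}_{\rm opt})$. Following Efron (1975) and CFJ, the asymptotic relative classification efficiency is
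$$\mathrm{ARCE}=\frac{\text{A-Loss(classical)}}{\text{A-Loss}(T,C)},$$
where both rules use the same $s$.

The dependence on $s$ is carried by one number $\omega\in[0,1]$. If $r=s_{\max}$, put $\omega=1$. Otherwise let $Z_0$ be a $(p-r)\times(g-1-r)$ matrix of independent standard normal variables, and put
$$\omega=\frac{E[\text{sum of the }s-r\text{ largest eigenvalues of }Z_0Z_0^t]}{(p-r)(g-1-r)} .$$
In the latter case $\omega$ increases strictly from $0$ at $s=r$ to $1$ at $s=s_{\max}$. Finally, let
$$b_{jk}=\frac1{\pi_j}+\frac1{\pi_k},\qquad c_{jk}=b_{jk}-(\mu_k-\mu_j)^t\mathcal B^+(\mu_k-\mu_j).$$

**Proposition 4** *Assume* **(G)**, **(E)** *and* (1.1). *Then $n(\mathrm{ER}_n-\mathrm{ER}_{\rm opt})$ converges in law, and*
$$\text{A-Loss}=L_0+\tau L_1+\sigma L_2+\kappa L_3, \tag{4.1}$$
*where, with all sums over $j<k$,*
$$\begin{aligned}
L_0&=\tfrac12\sum b_{jk}m_{jk},\qquad L_2=\tfrac12\sum\Delta_{jk}^2w_{jk},\qquad L_3=\sum\theta_{jk}^2m_{jk},\\
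L_1&=\tfrac12\sum\Big\{\Big(\frac{a_{jk}^2}{\pi_j}+\frac{a_{kj}^2}{\pi_k}\Big)m_{jk}+b_{jk}w_{jk}-(1-\omega)(p-r)c_{jk}m_{jk}\Big\}.
\end{aligned} \tag{4.2}$$
*Moreover:*

*(i) If every region $\{f_j=f\}$ has interior points, then A-Loss is strictly increasing in $s$ on the range* (1.1).

*(ii) If $n\min(1,|T^{(n)}|^2+|C^{(n)}-I_p|^2)$ is uniformly integrable at $N(0,I_p)$, then $nE[\mathrm{ER}_n-\mathrm{ER}_{\rm opt}]\to\text{A-Loss}$.*

For $g=2$, formula (4.1) is Proposition 4 of CFJ. They derive it from the relation $\text{A-Loss}=E[\mathrm{IF2}]/2$, which holds for smooth rules. That relation cannot extend to the whole range (1.1): by Proposition 3, IF2 is the same for all $s>r$, whereas by (i) the losses differ.

We now let the model vary. For $0<q\le1$ put
$$\lambda(q)=\frac{\tau+q(p-1)\sigma}{1+q(p-1)} .$$

**Proposition 5** *Assume* **(E)**, *and fix $g\ge2$, $p\ge1$ and $1\le s\le\min(g-1,p)$. Let $\mathcal M$ be the class of all models satisfying* **(G)** *with $r\le s$.*

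*(i) At every model in $\mathcal M$, with $q$ the sum of the two largest priors,*
$$\frac1{\mathrm{ARCE}}\le\max\Big\{\tau,\ \lambda(q),\ \frac{1+q\kappa}{1+q}\Big\}\le\max\Big\{\tau,\ \lambda(1),\ \frac{1+\kappa}2\Big\}. \tag{4.3}$$
*For equal priors the terms containing $\kappa$ can be omitted.*

*(ii) If*
$$\frac{1+\kappa}2\le\max\Big\{\tau,\ \frac{\tau+(p-1)\sigma}p\Big\}, \tag{4.4}$$
*then*
$$\inf_{\mathcal M}\mathrm{ARCE}=\min\Big\{\frac1\tau,\ \frac p{\tau+(p-1)\sigma}\Big\}. \tag{4.5}$$

*(iii) If $\sigma\ge\tau$, then for any value of $\kappa$ the infimum of ARCE over the models in $\mathcal M$ with equal priors is*
$$\frac{g+2(p-1)}{g\tau+2(p-1)\sigma}. \tag{4.6}$$

The value (4.5) depends on neither $g$ nor $s$. It is an efficiency guarantee that can be used to tune an estimator before anything is known about the centers. By (4.6), for balanced groups and $\sigma>\tau$ the guarantee improves with $g$, and tends to the location efficiency $1/\tau$.

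Condition (4.4) fails only if the diagonal of the scatter matrix is estimated comparatively poorly. For example, it holds whenever $\kappa\le\max(\tau,\sigma)$. For S-estimators it need not be checked.

**Corollary 1** *Let $(T,C)$ be an S-estimator that is consistent at the normal distribution and satisfies the conditions of Lopuhaä (1989) for asymptotic normality, such as the biweight S-estimator. Then $\kappa\le\lambda(1)$, and its worst-case classification efficiency is given by* (4.5).

## 5 Examples

*Collinear centers.* If $r=1$, the faces between neighbouring regions are whole hyperplanes. For those pairs
$$m_{jk}=\pi_j\phi(a_{jk})/\Delta_{jk},\qquad w_{jk}=(p-1)m_{jk}, \tag{5.1}$$
and the other pairs contribute nothing. Take four equally likely groups in $\mathbb R^3$, equally spaced on a line with spacing $\Delta$. Then $b_{jk}=8$ and $c_{jk}=36/5$ for neighbours, so
$$\text{A-Loss}=\frac{3\phi(\Delta/2)}{8\Delta}\Big\{8+\tau\Big(2\Delta^2+16-\frac{72}5(1-\omega)\Big)+2\sigma\Delta^2\Big\}.$$

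The largest singular value of a $2\times2$ standard normal matrix has the law of $(R_1+R_2)/\sqrt2$, with $R_1^2$ and $R_2^2$ independent $\chi^2_2$ variables. Hence $\omega=1/2+\pi/8$ for $s=2$. For $\Delta=1$ the classical losses are about $1.80$, $3.49$ and $3.70$ for $s=1,2,3$. The first unnecessary discriminant function thus costs much more than the second.

*Three non-collinear groups.* Let $\{j,k,l\}=\{1,2,3\}$. Let $h_{jk}$ be $\log\{f_j(z_{jk})/f_l(z_{jk})\}$ divided by the distance from $\mu_l$ to the line through $\mu_j$ and $\mu_k$. Then $F_{jk}$ is a half-hyperplane whose edge is at signed distance $h_{jk}$ from $z_{jk}$. By (2.2),
$$m_{jk}=\frac{\pi_j\phi(a_{jk})}{\Delta_{jk}}\Phi(h_{jk}),\qquad w_{jk}=\frac{\pi_j\phi(a_{jk})}{\Delta_{jk}}\{(p-1)\Phi(h_{jk})-h_{jk}\phi(h_{jk})\}.$$
So the efficiency for three groups involves only $\phi$ and $\Phi$.

For equal priors, $h_{jk}=\frac12\Delta_{jk}\cot\alpha_l$, where $\alpha_l$ is the angle of the triangle at $\mu_l$. If this angle tends to $\pi$ with $\Delta_{jk}$ fixed, then $w_{jk}/m_{jk}\to\infty$, as announced after Proposition 2.

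For an equilateral triangle with side $\Delta$ and equal priors, put $h=\Delta/(2\sqrt3)$ and $\xi=(p-1)\Phi(h)-h\phi(h)$. Then
$$\text{A-Loss}=\frac{\phi(\Delta/2)}{2\Delta}\Big\{6\Phi(h)+\tau\Big(\tfrac32\Delta^2\Phi(h)+6\xi\Big)+\sigma\Delta^2\xi\Big\}.$$
With $\Delta=\sqrt3$ this supplies the asymptotic efficiencies left blank in Table 2 of CFJ. For $p=2$ the loss is about $0.328+0.491\tau+0.122\sigma$.

The bivariate biweight S-estimator with 25% breakdown point has $\tau\approx1.097$ and $\sigma\approx1.177$. Its efficiency at this triangle is $0.932$. Its worst-case efficiency is $0.886$ over three equally likely groups, by (4.6). It is $0.880$ over any number of groups with any priors, by (4.5).

## 6 Conclusions

The influence and efficiency analysis of robust Fisher rules does not need collinear centers. Under **(G)** and (1.1), the asymptotic loss depends on the estimator through three variances, and on each face of the optimal boundary through two normal integrals. The identity (2.4) constrains these integrals jointly. It yields the exact worst-case efficiency of S-estimators, and of all estimators satisfying **(E)** and (4.4).

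We have not treated $s<r$, where the rule is in general not optimal, nor the ties excluded by **(G)**. If (4.4) fails, the bound (4.3) remains valid, but we have not determined the exact infimum over unequal priors.

## Appendix

**Proof of Proposition 1:** By compactness of the unit sphere, it suffices to show that $\mathcal E(\varepsilon v^\varepsilon)/\varepsilon^2\to\mathcal I(v)/2$ along any sequence with $\varepsilon\downarrow0$ and $v^\varepsilon\to v$. For small $\varepsilon$ the functions $\ell_j+\varepsilon v_j^\varepsilon$ have distinct slopes, so ties have measure zero. Let $\mathcal R_j$ and $\mathcal R_j^\varepsilon$ be the regions of the optimal and the perturbed rule. Then
$$\mathcal E(\varepsilon v^\varepsilon)=\sum_{j\ne k}\int_{\mathcal R_j\cap\mathcal R_k^\varepsilon}(f_j-f_k)(x)\,dx .$$

Fix an ordered pair $(j,k)$ and substitute $x=z-\varepsilon\zeta u_{jk}$, with $z\in\Pi_{jk}$ and $\zeta\in\mathbb R$. The Jacobian is $\varepsilon$, and $\ell_j(x)-\ell_k(x)=\varepsilon\zeta\Delta_{jk}$. On the domain of integration,
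$$0\le\zeta\Delta_{jk}\le(v_k^\varepsilon-v_j^\varepsilon)(x).$$
For small $\varepsilon$ this implies $0\le\zeta\le c(1+|z|)$, with $c$ independent of $\varepsilon$. Furthermore,
$$\frac{(f_j-f_k)(x)}\varepsilon=f_j(x)\frac{1-e^{-\varepsilon\zeta\Delta_{jk}}}\varepsilon\le\zeta\Delta_{jk}e^{-|z-z_{jk}|^2/2},$$
and the left side tends to $\zeta\Delta_{jk}f_j(z)$. These bounds allow dominated convergence.

If $z\notin F_{jk}$, then eventually $x\notin\mathcal R_j$. By **(G)**, at almost every $z\in F_{jk}$ only $\ell_j$ and $\ell_k$ attain the maximum. For such $z$ and almost every $\zeta$, the indicator of the domain tends to that of $\{0<\zeta\Delta_{jk}<(v_k-v_j)(z)\}$. The $(j,k)$ term divided by $\varepsilon^2$ therefore tends to $\frac12\int(v_k-v_j)_+^2\,d\nu_{jk}$. Adding the terms $(j,k)$ and $(k,j)$ gives (2.3). □

**Proof of Proposition 2:** The optimal regions form a power diagram, and we use the familiar duality between its junctions and polygons of centers (see Aurenhammer 1987). Integrating by parts on interfaces and collecting the terms at junctions is also a device in the study of Gaussian partitions (see Milman and Neeman 2022).

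For $p=1$ both sides of (2.4) vanish, so let $p\ge2$. Only the $F_{jk}$ of dimension $p-1$ matter. By (2.2), the divergence of $(z-z_{jk})f_j(z)$ within $\Pi_{jk}$ is $(p-1-|z-z_{jk}|^2)f_j(z)$. Apply the divergence theorem on $F_{jk}$ intersected with a ball, and let the radius tend to infinity. This gives
$$\Delta_{jk}^2\{(p-1)m_{jk}-w_{jk}\}=\sum_J\int_J\Delta_{jk}\,\eta_{jk,J}^t(\mu_j-z)f(z)\,dz . \tag{A.1}$$
The sum is over the $(p-2)$-dimensional faces of $F_{jk}$. The vector $\eta_{jk,J}$ is the unit normal to $J$ within $\Pi_{jk}$ that points into $F_{jk}$. We have used $\eta_{jk,J}^tz_{jk}=\eta_{jk,J}^t\mu_j$.

Now fix a junction $J$ and a point $z_0$ in its relative interior, and let $A=\{l:f_l(z_0)=f(z_0)\}$. A face of a polyhedron is determined by the constraints that are active at a relative interior point. Hence
$$J=\{z:f_l(z)=f(z)\text{ for all }l\in A\}.$$
So $J$ is a face of every $F_{jk}$ with $j,k\in A$, and $K_J$ is the convex hull of $\{\mu_l:l\in A\}$. Differences of these centers are orthogonal to $J$, so $K_J$ has dimension at most two.

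For small $h\in\mathbb R^p$, the point $z_0+h$ belongs to $F_{jk}$ exactly when $j,k\in A$ and both $\mu_j$ and $\mu_k$ maximise $\mu^th$ over $\mu\in K_J$. If $K_J$ were a segment, every $F_{jk}$ through $z_0$ would contain a neighbourhood of $z_0$ in $\Pi_{jk}$. This is impossible, since $z_0$ lies on the relative boundary of one of them. Hence $K_J$ is a polygon.

The same description shows that, for $j,k\in A$, the set $F_{jk}$ has dimension $p-1$ exactly when $\mu_j$ and $\mu_k$ lie on a common edge of $K_J$. In that case $\eta_{jk,J}$ is the outer normal of this edge in the plane of $K_J$. By **(G)**, an edge contains no center $\mu_l$, $l\in A$, other than its endpoints. The pairs for which $J$ occurs in (A.1) are therefore in one-to-one correspondence with the edges of $K_J$, and $\Delta_{jk}$ is the length of the edge.

Decompose $K_J$ into signed triangles whose common vertex is the projection of $z$ on the plane of $K_J$. This gives, for every $z$,
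$$\sum_{\text{edges}}\Delta_{jk}\,\eta_{jk,J}^t(\mu_j-z)=2\operatorname{area}(K_J).$$
Summing (A.1) over $j<k$ proves (2.4). □

**Linearisation of Fisher's rule:** Let $\gamma=(\sqrt{\pi_1},\dots,\sqrt{\pi_g})^t$, and let $M$ be the $p\times g$ matrix with columns $\sqrt{\pi_j}\mu_j$. Then $MM^t=\mathcal B$, $QM=0$ and $M\gamma=0$. The orthogonal projector on the kernel of $M$ is $R=I_g-M^t\mathcal B^+M$. Thus $N=R-\gamma\gamma^t$ is an orthogonal projector of rank $g-1-r$, with entries
$$N_{jk}=\delta_{jk}-\sqrt{\pi_j\pi_k}\,(1+\mu_j^t\mathcal B^+\mu_k). \tag{A.2}$$

**Lemma:** *Assume* **(G)** *and* (1.1). *Let* ER *be the error rate of the rule* (2.1), *and let $\varrho$ be the distance from $(\hat\pi_j,T_j,W)_{j\le g}$ to $(\pi_j,\mu_j,I_p)_{j\le g}$.*

*(a) There is a constant $c$, depending only on the model, such that $\mathrm{ER}-\mathrm{ER}_{\rm opt}\le c\min(1,\varrho^2)$.*

*(b) Suppose that, along a sequence $\varepsilon\downarrow0$,*
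$$\hat\pi_j=\pi_j(1+\varepsilon e_j)+o(\varepsilon),\quad T_j=\mu_j+\varepsilon\Gamma_j/\sqrt{\pi_j}+o(\varepsilon),\quad W=I_p+\varepsilon U+o(\varepsilon).$$
*Let $\Gamma=(\Gamma_1,\dots,\Gamma_g)$. Suppose that $Z=Q\Gamma N$ has a unique best approximation $[Z]$ of rank at most $s-r$ in the Frobenius norm. Let $\sqrt{\pi_j}\,t_j$ be column $j$ of $\tilde\Gamma=\Gamma-Z+[Z]$. Then $(\mathrm{ER}-\mathrm{ER}_{\rm opt})/\varepsilon^2\to\mathcal I(v)/2$, where*
$$v_j(z)=e_j+t_j^t(z-\mu_j)-\mu_j^tU(z-\mu_j/2). \tag{A.3}$$

*Proof:* We use the known description of Fisher's rule as a plug-in rule with rank-constrained centers (see Hastie and Tibshirani 1996). Put $y_j=W^{-1/2}(T_j-\bar T)$, and let $\hat M$ have columns $\sqrt{\hat\pi_j}\,y_j$. The matrix $P=W^{1/2}VV^tW^{1/2}$ is the orthogonal projector on $s$ leading left singular vectors of $\hat M$. With $y=W^{-1/2}(z-\bar T)$,
$$|V^t(z-T_j)|^2=|y-Py_j|^2-|(I_p-P)y|^2 .$$
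The last term does not depend on $j$. So Fisher's rule maximises
$$\log\hat\pi_j+\tilde T_j^tW^{-1}z-\tfrac12\tilde T_j^tW^{-1}\tilde T_j,\qquad\tilde T_j=T_j-W^{1/2}(I_p-P)y_j . \tag{A.4}$$

Take a singular value decomposition of $\hat M$ whose first $s$ left vectors span the range of $P$. Let $D$ be what remains after its first $r$ terms are removed. By the Eckart–Young theorem, truncating this decomposition gives a best approximation of prescribed rank. Since $M$ has rank $r$,
$$|(I_p-P)\hat M|\le|D|\le|\hat M-M|=O(\varrho).$$
The coefficients of (A.4) thus differ from those of $\ell_j$ by $O(\varrho)$. Proposition 1 and $\mathrm{ER}\le1$ give (a).

For (b), expansion gives $\hat M=M+\varepsilon\dot M+o(\varepsilon)$, with
$$\dot M=\Gamma-\tfrac12UM+\tfrac12M\operatorname{diag}(e_j)-\Big(\Gamma\gamma+\sum_j\pi_je_j\mu_j\Big)\gamma^t .$$
Since $QM=0$, $MR=0$ and $R\gamma=\gamma$, we have $Q\dot MR=Q\Gamma N=Z$.

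Let $\hat Q$ and $\hat R$ project on the orthogonal complements of the first $r$ left and right singular vectors of $\hat M$. As $M$ has exactly $r$ positive singular values, $\hat Q\to Q$ and $\hat R\to R$. Using $D=\hat Q\hat M=D\hat R$ and $|D|=O(\varepsilon)$, we get
$$D/\varepsilon=DR/\varepsilon+o(1)=\hat Q(\hat M-M)R/\varepsilon+o(1)\to Z .$$

Now $D-(I_p-P)\hat M$ is a best approximation of $D$ of rank at most $s-r$. After division by $\varepsilon$ it is bounded, and each of its limit points is a best approximation of $Z$ of rank at most $s-r$. By uniqueness, $(I_p-P)\hat M/\varepsilon\to Z-[Z]$. Consequently $\tilde T_j=\mu_j+\varepsilon t_j+o(\varepsilon)$, and the score (A.4) is $\ell_j+\varepsilon v_j+o(\varepsilon)$, coefficient by coefficient. Proposition 1 completes the proof. □

**Proof of Proposition 3:** Under $H_\varepsilon$ we have $\hat\pi_j=(1-\varepsilon)\pi_j+\varepsilon\delta_{yj}$. Only group $y$ is contaminated, with weight $\varepsilon/\hat\pi_y$. Hence $T_y=\mu_y+\varepsilon t/\pi_y+o(\varepsilon)$ and $W=I_p+\varepsilon U+o(\varepsilon)$.

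Apply part (b) of the Lemma with $e_j=\delta_{yj}/\pi_y-1$ and $\Gamma_j=\delta_{yj}t/\sqrt{\pi_y}$. The matrix $Z$ has rank at most one. So $[Z]=Z$ if $s>r$, and $[Z]=0$ if $s=r$; in both cases it is unique. By (A.2), the resulting $t_j$ are those of (3.2). Substituting (A.3) in $\mathcal I(v)$ gives (3.1). □

**Proof of Proposition 4:** *The limit law.* Let $(t^*,U^*)$ have the limit law in **(E)**. By equivariance it has the same law as $(Ot^*,OU^*O^t)$ for every orthogonal $O$. Taking $O=-I_p$ shows that $t^*$ and $U^*$ are uncorrelated, hence independent. Invariance also gives $t^*\sim N(0,\tau I_p)$. For orthonormal $a$ and $a'$, it shows that $a^tU^*a$ and $a^tU^*a'$ are uncorrelated, with variances $2\kappa$ and $\sigma$.

Given the labels, the groups are independent normal samples. Their sizes $n_j$ are multinomial, with $n_j/n\to\pi_j$. Therefore
$$\sqrt n(\hat\pi_j/\pi_j-1),\qquad\sqrt{n\pi_j}\,(T_j-\mu_j),\qquad\sqrt n(W-I_p)$$
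converge jointly in law to centered normal variables $e_j$, $\Gamma_j$ and $U$, where $e$, $\Gamma$ and $U$ are independent. Here $\operatorname{Var}(e_k-e_j)=b_{jk}$, and $\Gamma$ has independent $N(0,\tau)$ entries. Also $U=\sum_j\sqrt{\pi_j}\,U_j^*$ with independent copies $U_j^*$ of $U^*$, so $U$ has the law of $U^*$.

The non-zero singular values of $Z=Q\Gamma N$ are almost surely distinct, so $[Z]$ is almost surely unique. Skorokhod's representation and part (b) of the Lemma, with $\varepsilon=n^{-1/2}$, show that $n(\mathrm{ER}_n-\mathrm{ER}_{\rm opt})$ converges in law to $\mathcal I(v)/2$.

*Its mean.* Fix $z\in\Pi_{jk}$. By (A.3), $v_k(z)-v_j(z)$ is a sum of three independent symmetric terms, which involve $e$, $U$ and $\Gamma$ respectively. The first has variance $b_{jk}$. Since $z-(\mu_j+\mu_k)/2=(z-z_{jk})-(\theta_{jk}/\Delta_{jk})u_{jk}$, the second has variance
$$\sigma\Delta_{jk}^2|z-z_{jk}|^2+2\kappa\theta_{jk}^2 . \tag{A.5}$$

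The third term is $\operatorname{tr}(\Xi^t\tilde\Gamma)$. Here $\Xi$ has column $k$ equal to $(z-\mu_k)/\sqrt{\pi_k}$, column $j$ equal to $-(z-\mu_j)/\sqrt{\pi_j}$, and all other columns zero. The map $\Gamma\mapsto Q\Gamma N$ is an orthogonal projection. Hence $\Gamma-Z$ and $Z$ are independent, and
$$\operatorname{Var}\operatorname{tr}\{\Xi^t(\Gamma-Z)\}=\tau(|\Xi|^2-|Q\Xi N|^2).$$

If $r<s_{\max}$, then in orthonormal bases of the ranges of $Q$ and $N$ the matrix $Z$ has the law of $\sqrt\tau Z_0$. The law of $[Z]$ is invariant under sign changes and permutations of rows and columns. Its entries are therefore centered and uncorrelated, with a common variance. This variance is $\tau\omega$, because $|[Z]|^2$ is the sum of the $s-r$ largest eigenvalues of $ZZ^t$. It follows that
$$\operatorname{Var}\operatorname{tr}(\Xi^t\tilde\Gamma)=\tau\{|\Xi|^2-(1-\omega)|Q\Xi N|^2\}. \tag{A.6}$$
This also holds if $r=s_{\max}$, since then $Q=0$ or $N=0$.

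Let $d_{jk}\in\mathbb R^g$ have entry $\pi_k^{-1/2}$ at $k$, entry $-\pi_j^{-1/2}$ at $j$, and zeros elsewhere. Then $Q\Xi=Qz\,d_{jk}^t$, and (A.2) gives $|Nd_{jk}|^2=c_{jk}$. In particular $0\le c_{jk}\le b_{jk}$. We obtain
$$|\Xi|^2=\frac{a_{jk}^2}{\pi_j}+\frac{a_{kj}^2}{\pi_k}+b_{jk}|z-z_{jk}|^2,\qquad|Q\Xi N|^2=c_{jk}|Qz|^2 .$$
The set $F_{jk}$ is invariant under translations in the range of $Q$, and $Qz_{jk}=0$. By (2.2),
$$\int|Qz|^2d\nu_{jk}=(p-r)m_{jk}\le w_{jk}. \tag{A.7}$$
Integrating the sum of $b_{jk}$, (A.5) and (A.6) with respect to $\nu_{jk}/2$, and summing over $j<k$, yields (4.1).

*Part (i).* We may assume $r<s_{\max}$, and must show that $\sum c_{jk}m_{jk}>0$. A generic segment between interior points of two regions avoids all $F_{jk}$ of dimension less than $p-1$. So the graph whose edges are the pairs with $m_{jk}>0$ is connected. The corresponding vectors $d_{jk}$ then span $\gamma^\perp$. If all their $c_{jk}$ were zero, $N$ would vanish on $\gamma^\perp$ as well as on $\gamma$. This contradicts $\operatorname{rank}N=g-1-r>0$.

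*Part (ii).* On the event that $n_j\ge n\pi_j/2$ for all $j$, part (a) of the Lemma bounds $n(\mathrm{ER}_n-\mathrm{ER}_{\rm opt})$ by a constant times
$$\sum_j\big\{n(\hat\pi_j-\pi_j)^2+n_j\min(1,|T_j-\mu_j|^2+|C_j-I_p|^2)\big\}.$$
The first terms have bounded second moments. The laws of the others are mixtures of a uniformly integrable family. The complementary event has exponentially small probability, and $\mathrm{ER}_n\le1$. Hence $n(\mathrm{ER}_n-\mathrm{ER}_{\rm opt})$ is uniformly integrable, and its mean converges to A-Loss. □

**Proof of Proposition 5:** *The bound.* The function $\max_j\ell_j$ is not affine, so some $m_{jk}$ is positive. Since $a_{jk}+a_{kj}=\Delta_{jk}$, the Cauchy–Schwarz inequality gives
$$\frac{a_{jk}^2}{\pi_j}+\frac{a_{kj}^2}{\pi_k}\ge\frac{\Delta_{jk}^2}{\pi_j+\pi_k}\ge\frac{\Delta_{jk}^2}q .$$
By (A.7) and $0\le c_{jk}\le b_{jk}$, the last two terms in each summand of $L_1$ have a non-negative sum. Hence $L_1\ge(2q)^{-1}\sum\Delta_{jk}^2m_{jk}>0$, and (2.5) yields
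$$L_2\le q(p-1)L_1 . \tag{A.8}$$

Next, $1+\cosh\theta\ge2+\theta^2/2+\theta^4/24\ge\theta^2$ for every real $\theta$. Therefore
$$\theta_{jk}^2\le1+\cosh\theta_{jk}=\frac{(\pi_j+\pi_k)^2}{2\pi_j\pi_k}\le\frac q2\,b_{jk},$$
which gives
$$L_3\le qL_0 . \tag{A.9}$$

By (A.8), and by (A.9) together with $\kappa\ge1$,
$$\tau L_1+\sigma L_2\le\max\{\tau,\lambda(q)\}(L_1+L_2),\qquad L_0+\kappa L_3\le\frac{1+q\kappa}{1+q}(L_0+L_3).$$
The classical loss is $L_0+L_1+L_2+L_3$, so adding these gives the first inequality in (4.3). The second holds because $\lambda(q)$ lies between $\tau$ and $\lambda(1)$, and $\kappa\ge1$. For equal priors $L_3=0$, and we use $L_0\le\tau L_0$ instead. This proves (i).

*Sharpness.* Place the centers in order on a line, so that $r=1\le s$. In both constructions below, the points $z_{12},z_{23},\dots$ are eventually strictly ordered along this line. Then **(G)** holds, only the pairs $(j,j+1)$ contribute, and (5.1) applies. For fixed priors, $b_{jk}$, $c_{jk}$ and $\theta_{jk}$ are bounded.

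First, fix priors with $\pi_1=\pi_2=q_0/2$. Let the first gap be $\Delta$ and all other gaps $2\Delta$, and let $\Delta\to\infty$. Then $m_{12}$ is of exact order $\Delta^{-1}e^{-\Delta^2/8}$. The other pairs contribute $O(\Delta e^{-\Delta^2/2})=o(m_{12})$ to each $L_i$. From (4.2),
$$L_1=\tfrac12m_{12}\{\Delta^2/q_0+O(1)\},\quad L_2=\tfrac12m_{12}\{(p-1)\Delta^2+o(1)\},\quad L_0+L_3=O(m_{12}).$$
Thus $1/\mathrm{ARCE}\to\lambda(q_0)$.

Second, fix priors with $\pi_1\ne\pi_2$. Let the first gap be $\Delta$ and all other gaps $\Delta^{-2}$, and let $\Delta\to0$. Now $|a_{12}|$ and $|a_{21}|$ are asymptotic to $|\theta_{12}|/\Delta$, and $m_{12}$ is of exact order $\Delta^{-1}\exp\{-\theta_{12}^2/(2\Delta^2)\}$. The other pairs contribute $O(\Delta^{-2}\exp\{-\Delta^{-4}/8\})=o(m_{12})$. Hence $L_1/m_{12}\to\infty$, while $L_0+L_2+L_3=O(m_{12})$. Thus $1/\mathrm{ARCE}\to\tau$.

We have $q_0=1$ if $g=2$, and $q_0$ can be arbitrarily close to $1$ if $g>2$. So the supremum of $1/\mathrm{ARCE}$ over $\mathcal M$ is at least $\max\{\tau,\lambda(1)\}$. Under (4.4), part (i) gives the reverse inequality, which proves (ii).

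For equal priors and $\sigma\ge\tau$, part (i) gives $1/\mathrm{ARCE}\le\lambda(2/g)$. The first construction with $q_0=2/g$ approaches this value, which proves (iii). □

**Proof of Corollary 1:** Let $\rho$ be the loss function of the S-estimator, $\psi=\rho'$, and $X\sim N(0,I_p)$. By Lopuhaä (1989, Section 5), the estimator satisfies **(E)** with
$$\tau=\frac{p\,E\psi^2(|X|)}{\{E[\psi'(|X|)+(p-1)\psi(|X|)/|X|]\}^2},\qquad2\kappa=2\Big(1-\frac1p\Big)\sigma+\frac{4\operatorname{Var}\rho(|X|)}{\{E[\psi(|X|)|X|]\}^2}.$$
Put $G(x)=\rho(|x|)$. The expectation in the first denominator is that of the Laplacian of $G$. By integration by parts it equals $E[X^t\nabla G(X)]=E[\psi(|X|)|X|]$, so the two denominators agree.

We now use the Gaussian Poincaré inequality in its standard sharper form for even functions. Expand $G=\sum_iG_i$ in Hermite components of degree $i$. As $G$ is even, $G_1=0$, and so
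$$E\psi^2(|X|)=E|\nabla G(X)|^2=\sum_{i\ge2}i\,EG_i^2(X)\ge2\operatorname{Var}\rho(|X|).$$
It follows that $\kappa\le(1-1/p)\sigma+\tau/p=\lambda(1)$. Since $\lambda(1)\ge1$, condition (4.4) holds, and Proposition 5(ii) applies. □

## References

Aurenhammer, F. (1987), "Power diagrams: properties, algorithms and applications," *SIAM Journal on Computing*, 16, 78–96.

Croux, C. and Dehon, C. (2001), "Robust linear discriminant analysis using S-estimators," *The Canadian Journal of Statistics*, 29, 473–493.

Croux, C., Filzmoser, P., and Joossens, K. (manuscript), "Robust linear discriminant analysis for multiple groups: influence and classification efficiencies." Proposition and table numbers of CFJ refer to this version.

— (2008), "Classification efficiencies for robust linear discriminant analysis," *Statistica Sinica*, 18, 581–599.

Efron, B. (1975), "The efficiency of logistic regression compared to normal discriminant analysis," *Journal of the American Statistical Association*, 70, 892–898.

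Fisher, R. A. (1938), "The statistical utilization of multiple measurements," *Annals of Eugenics*, 8, 376–386.

Fukumizu, K. (1999), "Generalization error of linear neural networks in unidentifiable cases," in *Algorithmic Learning Theory*, Lecture Notes in Artificial Intelligence, 1720, 51–62.

Hastie, T. and Tibshirani, R. (1996), "Discriminant analysis by Gaussian mixtures," *Journal of the Royal Statistical Society, Series B*, 58, 155–176.

Hawkins, D. M. and McLachlan, G. J. (1997), "High-breakdown linear discriminant analysis," *Journal of the American Statistical Association*, 92, 136–143.

He, X. and Fung, W. K. (2000), "High breakdown estimation for multiple populations with applications to discriminant analysis," *Journal of Multivariate Analysis*, 72, 151–162.

Lopuhaä, H. P. (1989), "On the relation between S-estimators and M-estimators of multivariate location and covariance," *Annals of Statistics*, 17, 1662–1683.

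Milman, E. and Neeman, J. (2022), "The Gaussian double-bubble and multi-bubble conjectures," *Annals of Mathematics*, 195, 89–206.

O'Neill, T. J. (1980), "The general distribution of the error rate of a classification procedure with application to logistic regression discrimination," *Journal of the American Statistical Association*, 75, 154–160.

Rao, C. R. (1948), "The utilization of multiple measurements in problems of biological classification," *Journal of the Royal Statistical Society, Series B*, 10, 159–203.

Schervish, M. J. (1981), "Asymptotic expansions for the means and variances of error rates," *Biometrika*, 68, 295–299.

Setoudehtazangi, F. and McLachlan, G. J. (2026a), "Informative label missingness in multiclass classification: information geometry and excess risk," arXiv:2608.30561.

— (2026b), "Classification-risk-optimal label acquisition," arXiv:2609.06873.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press: Cambridge.
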